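# Optimal learning-augmented constraint satisfaction with adversarial predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a predicted solution is worth to a polynomial-time algorithm when its errors are placed adversarially. For every Boolean constraint language, we give one algorithm that is optimal at all error levels simultaneously. The matching lower bound is based on Unique Games and holds even on near-dense smooth integer programs.

We then solve several basic cases. For MAX-3-SAT, a prediction of accuracy $(1+\gamma)/2$ raises the optimal approximation ratio to $7/8+\Theta(\gamma^2)$. Thus any advantage over guessing breaks Håstad's barrier, whereas accuracy $81.25\%$ is worthless for MAX-4-SAT. For MAX-$k$-LIN with $k$ odd, predictions improve the ratio exactly when their error rate is below $1/(k-1)$. Over all arities, the optimal loss per unit of prediction error is $0.6590\ldots$ for MAX-CSP and $0.4263\ldots$ for MAX-SAT. Finally, linear oracles for our algorithms can be trained in polynomial time.

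## 1 Introduction

The worst-case approximability of constraint satisfaction problems (CSPs) is well understood. Håstad [Hås01] showed that a random assignment is optimal for MAX-$k$-SAT and MAX-$k$-LIN when $k\ge3$. Raghavendra [Rag08] showed that a semidefinite program (SDP) is optimal for every CSP under the Unique Games Conjecture [Kho02].

A learning-augmented algorithm receives a predicted solution $\hat x$ along with the instance, and so might escape these bounds. We study such algorithms for

$$\max_{x\in\{0,1\}^n}\ p(x)=\mathbb E_{C=(P,v_1,\dots,v_k)}\,P(x_{v_1},\dots,x_{v_k}),\tag{CSP}$$

where the constraints $C$ are weighted and each payoff $P$ takes values in $[0,1]$. A trained model can make systematic mistakes, so we restrict the total error of $\hat x$ but not its location.

**Prior Works.** Arora, Karger, and Karpinski [AKK99] gave an approximation scheme for dense smooth integer programs, and Bampis, Escoffier, and Xefteris [BEX24] accelerated it with predictions. Our starting point is the work of He and Li [HL26]. They allow $h$ arbitrary errors and lose $O(n^{k-1/2}\sqrt h)$ on multilinear smooth objectives of degree $k$. This is meaningful on *near-dense* instances, whose unnormalized optimum is at least $n^{k-1/2+\Omega(1)}$. They also bound the sample complexity of learning the oracle, and leave efficient training open.

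However, returning $\hat x$ unchanged loses only $O(n^{k-1}h)$, which is within their bound. Their result therefore leaves open what computation can add to a prediction. Other work on CSPs with advice [Coh+24; GMM25; AGR25] assumes random, at least pairwise independent errors, or error-free partial information.

### 1.1 Our Contributions

Let $\varepsilon$ be the average number of mispredicted variables per constraint. At arity $k$, let $\eta=\varepsilon/k$ be the error rate. All lower bounds below are reductions from Unique Games.

1. **An optimal algorithm for every language** (theorem 2.7). There is a convex function $\Gamma(c,\varepsilon)$ with the following property. If an assignment of value $c$ lies within error $\varepsilon$ of the prediction, then value $\Gamma(c,\varepsilon)-\delta$ is attainable without knowing $c$ or $\varepsilon$, and $\Gamma(c,\varepsilon)+\delta$ is hard. Near-density does not change this answer (proposition 2.8).

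2. **Weak predictions** (theorems 2.4 and 4.2, proposition 4.3). The optimal ratio for MAX-3-SAT at error rate $(1-\gamma)/2$ is $7/8+\Theta(\gamma^2)$. For odd $k$, the critical error rate of MAX-$k$-LIN is exactly $1/(k-1)$. For MAX-$k$-SAT it is $\Theta(2^{-k}/k)$.

3. **Accurate predictions** (theorem 4.1). The prediction itself loses at most $\varepsilon$. Linear programming reduces the loss to $0.6590\ldots\varepsilon$ for arbitrary constraints and to $0.4263\ldots\varepsilon$ for clauses. Neither constant can be improved uniformly in the arity.

4. **Efficient learning** (theorem 3.1). Our guarantees are controlled by convex losses. In particular, a linear regression that explains a fraction $R^2$ of the optimal assignment gains $\Omega(R^2)$ over $7/8$ for MAX-3-SAT.

The first result adapts Raghavendra's framework. The second and third need rounding schemes and hard distributions specific to predictions.

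**Organization.** Section 2 treats MAX-3-SAT and then general languages. Section 3 concerns learning, section 4 gives the remaining explicit bounds, and section 5 concludes. The appendix discusses related techniques and contains all deferred proofs.

## 2 Approach

### 2.1 Preliminaries

A *language* $\Lambda$ is a finite set of payoffs $P:\{0,1\}^k\to[0,1]$, possibly of different arities, closed under negating inputs. The variables within a constraint are distinct. We identify $P$ and $p$ with their multilinear extensions. Constraints of MAX-$k$-SAT and MAX-$k$-LIN (equations modulo 2) have exactly $k$ variables.

**Definition 2.1 (Prediction error).** The *degree* of $v$ is $d_v=\Pr_C[v\in C]$. The error of $\hat x$ against a *reference assignment* $x$ is
$$\varepsilon(x)=\sum_v d_v\,|x_v-\hat x_v|.$$
When all arities equal $k$, the *error rate* is $\eta(x)=\varepsilon(x)/k$ and the *advantage* is $1-2\eta(x)$.

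On regular instances, $\eta(x)=\|x-\hat x\|_1/n$. Weighting by degree prevents a prediction from gaining accuracy on variables that occur in no constraint.

Guarantees of randomized algorithms are in expectation, and we suppress negligible numerical errors. A task is *UG-hard* if a randomized polynomial-time algorithm for it would distinguish Unique Games of value at least $1-\zeta$ from those of value at most $\zeta$, for some $\zeta>0$ and every fixed alphabet. Under the Unique Games Conjecture, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. A proof of the conjecture appears in the recent preprint [Ope26].

### 2.2 The Cubic Case

We begin with MAX-3-SAT and write assignments as $y\in\{\pm1\}^n$, with $+1$ for true. The oracle may return any real vector $\phi$. Put $\langle a,b\rangle=\frac13\sum_v d_va_vb_v$, and let $\|\cdot\|$ be the associated norm.

**Oracle-guided relaxation.** The SDP has unit vectors $u_0,\dots,u_n$ and, for each clause $C$, a distribution $\mu_C$ on the values of its variables. Writing $b_v=u_0\cdot u_v$, we solve

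$$\begin{aligned}\max\quad&\tfrac78\,\mathbb E_C\,\mu_C(C\text{ is satisfied})+\tfrac1{800}\big(2\langle b,\phi\rangle-\|\phi\|^2\big)\\ \text{s.t.}\quad&\mathbb E_{\mu_C}y_v=b_v,\qquad \mathbb E_{\mu_C}y_vy_w=u_v\cdot u_w\qquad(v,w\in C).\end{aligned}\tag{3-SDP}$$

**Randomized rounding.** Draw $g\sim N(0,I/10)$. Given $g$, draw independent signs $s_0,\dots,s_n$ with $\mathbb E s_v=\sin(g\cdot u_v)$. Output $z_v=s_0s_v$.

**Lemma 2.2.** *For every feasible solution and every clause $C$,*
$$\Pr[z\text{ satisfies }C]\ \ge\ \tfrac78\,\mu_C(C\text{ is satisfied})+\tfrac1{2400}\sum_{v\in C}b_v^2 .$$

*Proof sketch.* For a satisfied clause, the linear and quadratic terms already give a gain unless an odd number of its literals is true. In that case the literals obey $y_1=y_2y_3$ and its permutations. Each bias then equals the correlation of the other two literals, and the cubic term gains a sum of squares. Section B.1 gives the proof. □

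**Theorem 2.3.** *For every $\phi\in\mathbb R^n$, the output satisfies*
$$\mathbb E\,p(z)\ \ge\ \max_{y\in\{\pm1\}^n}\Big[\tfrac78\,p(y)+\tfrac1{800}\big(1-\|y-\phi\|^2\big)\Big].$$

*Proof.* Average lemma 2.2 over the clauses. The last term becomes $\|b\|^2/800$, and $\|b\|^2\ge2\langle b,\phi\rangle-\|\phi\|^2$. Hence $\mathbb E\,p(z)$ is at least the optimum of (3-SDP). The bracket is the objective value of the feasible solution $u_v=y_vu_0$. □

**Theorem 2.4.** *Suppose the prediction has advantage at least $\gamma>0$ against an optimal assignment. Then MAX-3-SAT has a polynomial-time $(7/8+\gamma^2/800)$-approximation. For an absolute constant $A$ and every sufficiently small $\gamma$, ratio $7/8+A\gamma^2$ is UG-hard.*

For the algorithm, apply theorem 2.3 with $\phi=\gamma\hat y$, where $\hat y$ is the prediction, and use $p\le1$. The lower bound is proved in sections B.4 and C.5.

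### 2.3 Generalization to All Languages

By negating variables, we may assume from now on that $\hat x=0$. Then $x_v=1$ means that $v$ is mispredicted.

A *configuration* $\theta=(P,\mu)$ consists of a payoff $P\in\Lambda$ and a distribution $\mu$ on its inputs. Let $t_i=\mu(x_i=1)$, and put
$$\mathrm{val}(\theta)=\mathbb E_\mu P,\qquad \mathrm{err}(\theta)=\sum_i t_i.$$

A *rule* is a Borel function $F:[0,1]\times\mathbb R^N\to[0,1]$, for any $N$. Let $g_1,\dots,g_k\in\mathbb R^N$ be the rows of a matrix whose columns are independent centered Gaussians with the covariance matrix of $\mu$. Define
$$R_F(\theta)=\mathbb E\,P\big(F(t_1,g_1),\dots,F(t_k,g_k)\big).$$
Extend $\mathrm{val}$, $\mathrm{err}$ and $R_F$ by averaging to distributions $\Theta$ over configurations, and put $S(\Theta)=\sup_FR_F(\Theta)$.

**Definition 2.5.** For $0\le c\le\max_{P,x}P(x)$ and $\varepsilon\ge0$, let
$$\Gamma(c,\varepsilon)=\inf\{S(\Theta):\ \mathrm{val}(\Theta)\ge c,\ \mathrm{err}(\Theta)\le\varepsilon\}.$$

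Call a rule *simple* if it is continuous and piecewise linear with a finite rational description.

**Lemma 2.6.** *Simple rules suffice in the definition of $S$. The infimum defining $\Gamma$ is attained. The function $\Gamma$ is convex, continuous, nondecreasing in $c$, and nonincreasing in $\varepsilon$.*

*Proof.* Simple rules approximate any rule in $L^1$ of the sum of the laws of $(t_i,g_i)$, and $P$ is 1-Lipschitz in each argument. This proves the first claim.

The configurations form a compact space, so the distributions $\Theta$ are weakly compact. For simple $F$, the map $R_F$ is continuous and affine in $\Theta$. Thus $S$ is convex and lower semicontinuous. The feasible set is nonempty because $\Lambda$ is closed under negations. It follows that the infimum is attained and that $\Gamma$ is convex and lower semicontinuous.

A finite convex function on a rectangle is also upper semicontinuous [Roc70, Theorem 10.2]. Monotonicity is immediate. □

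**Theorem 2.7.** *Fix a language $\Lambda$ and $\delta>0$.*

*(i) There is a polynomial-time algorithm that, given $p$ and $\hat x$, outputs $z$ with*
$$\mathbb E\,p(z)\ \ge\ \max_x\ \Gamma\big(p(x),\varepsilon(x)\big)-\delta .$$

*(ii) For every $(c,\varepsilon)$, the following task is UG-hard. Given $p$ and $\hat x$ such that some $x$ has $p(x)\ge c-\delta$ and $\varepsilon(x)\le\varepsilon+\delta$, find an assignment of value above $\Gamma(c,\varepsilon)+\delta$.*

Part (i) is proved below and part (ii) in section B.2. By continuity, the slack in the promise can be removed at interior points. The next statement, proved in section B.3, places the lower bound in the regime of [HL26].

**Proposition 2.8.** *Suppose all arities equal $k\ge2$, and fix $\xi\in(0,1/2)$. Theorem 2.7(ii) holds for unweighted instances with $(1\pm o(1))n^{k-\xi}$ constraints, $O(1)$ constraints on each set of $k$ variables, and all degrees within a factor $1\pm o(1)$ of each other.*

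### 2.4 Algorithmic Framework

The relaxation has a vector $t$, a matrix $X\succeq tt^{\mathsf T}$, and local distributions $\mu_C$ satisfying $\mathbb E_{\mu_C}x_v=t_v$ and $\mathbb E_{\mu_C}x_vx_w=X_{vw}$ for $v,w\in C$. These are semidefinite constraints.

> **Algorithm 1.** For each budget $\varepsilon'$ in a fine grid from $0$ to the maximum arity:
> 1. Maximize $\mathbb E_C\mathbb E_{\mu_C}P$ subject to $\sum_vd_vt_v\le\varepsilon'$.
> 2. For each rule $F$ in a fixed finite list, draw $N$ independent Gaussians with covariance $X-tt^{\mathsf T}$. Let $g_v\in\mathbb R^N$ collect their $v$-th coordinates. Independently set $z_v=1$ with probability $F(t_v,g_v)$.
>
> Return the best assignment found.

*Proof of theorem 2.7(i).* Consider the triples $(\Theta,c,\varepsilon)$ with $\Theta$ feasible for $(c,\varepsilon)$ and $\varepsilon$ at most the maximum arity. They form a compact set. By lemma 2.6, the open sets $\{R_F(\Theta)>\Gamma(c,\varepsilon)-\delta/2\}$, with $F$ simple, cover it. Take the list of rules from a finite subcover. It depends only on $\Lambda$ and $\delta$.

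Given $x$, consider the least budget $\varepsilon'\ge\varepsilon(x)$. Since $x$ is feasible, the SDP solution gives a distribution $\Theta$ of configurations $(P,\mu_C)$ with value at least $p(x)$ and error at most $\varepsilon'$. Rounding with $F$ has expected value exactly $R_F(\Theta)$. Some listed rule therefore attains $\Gamma(p(x),\varepsilon')-\delta/2$. Uniform continuity of $\Gamma$ finishes the proof. □

The rule $F=0$ shows that $\Gamma(c,\varepsilon)\ge c-\varepsilon$, which gives *consistency* and *smoothness*. The largest budget imposes no restriction, which gives optimal *robustness*.

## 3 Learnability of Oracles

### 3.1 Setup

Let $\mathcal D$ be a distribution over instances $\pi$ of arity $k$, each with an optimal assignment $y^*\in\{\pm1\}^n$. Let $\mathcal P^*$ be the expected optimum. Every variable has an efficiently computable feature vector $\psi(\pi,v)$ of Euclidean norm at most one. The oracles are $\phi_v=w\cdot\psi(\pi,v)$ with $|w|\le B$.

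A training example is a pair $(\psi(\pi,v),y_v^*)$, where $\pi\sim\mathcal D$ and $v$ is drawn with probability $d_v/k$. Unlike the learner of [HL26], ours uses labels, one per instance. Define
$$R^2=1-\min_{|w|\le B}\mathbb E\,(y_v^*-\phi_v)^2,\qquad \eta_B=\min_{|w|\le B}\tfrac12\,\mathbb E\max(0,1-y_v^*\phi_v).$$

### 3.2 Polynomial-Time Guarantees

**Theorem 3.1.** *From $m$ examples, an oracle can be trained in polynomial time so that the expected value on a fresh instance is at least*
$$\Gamma\big(\mathcal P^*,\,k\eta_B+kB/(2\sqrt m)\big)-\delta.$$
*For MAX-3-SAT, one can also attain*
$$\tfrac78\mathcal P^*+\tfrac1{800}\big(R^2-2B(B+1)/\sqrt m\big).$$

*Proof.* For a convex $G$-Lipschitz loss on the ball of radius $B$, averaged projected stochastic gradient descent has expected excess loss at most $BG/\sqrt m$ [SB14, Chapter 14].

For the first claim, use half the hinge loss, so that $G=1/2$. Predict a random sign whose mean is $\phi_v$ clipped to $[-1,1]$. Its error probability is at most the loss. Now apply theorem 2.7(i), lemma 2.6 and Jensen's inequality.

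For the second claim, use the squared loss, with $G=2(B+1)$, and average theorem 2.3. □

The sample size does not depend on $n$. By theorem 2.4, squared loss $1-R^2$ cannot guarantee a gain of larger order than $R^2$.

## 4 Applications

The proofs for this section are in section C.

**MAX-CSP and MAX-SAT.** Let $L_{\rm CSP}=0.6590\ldots$ solve $L(1+e^{-L})=1$, and let $L_{\rm SAT}=0.4263\ldots$ solve $L=e^{-2L}$.

**Theorem 4.1.** *Let $L=L_{\rm CSP}$ for arbitrary payoffs given by truth tables, and let $L=L_{\rm SAT}$ for clauses of arbitrary lengths. A polynomial-time algorithm attains*
$$\mathbb E\,p(z)\ \ge\ \max_x\,[\,p(x)-L\,\varepsilon(x)\,].$$
*In both cases, for every $L'<L$ there is a $k$ such that the same guarantee with $L'$ is UG-hard at arity at most $k$.*

The algorithm solves one linear program and flips $\hat x_v$ with probability $1-e^{-\lambda t_v}$. The rate $\lambda$ balances the constraints that flipping repairs against those that it breaks.

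**MAX-$k$-LIN.** Here we find exactly when a random assignment can be beaten.

**Theorem 4.2.** *Let $k\ge3$ be odd, $c\in[1/2,1)$ and $\eta>0$. Put*
$$G=\max\big(0,\ c-\tfrac12-\tfrac{k-1}2\eta\big).$$
*Suppose some assignment of value at least $c$ has error rate at most $\eta$. Then value $1/2+\Omega_k(G)$ is attainable in polynomial time, while $1/2+G+\delta$ is UG-hard for every $\delta>0$. In particular, a constant ratio above $1/2$ is attainable if $\eta<1/(k-1)$ and is UG-hard otherwise.*

**MAX-$k$-SAT.** A padding argument shows that theorem 2.4 has no analogue for longer clauses.

**Proposition 4.3.** *For $k\ge3$, a constant ratio above $1-2^{-k}$ is attainable if $\eta<2^{-k}/k$ and is UG-hard if $\eta\ge12\cdot2^{-k}/k$. For $k=4$, the latter rate is $3/16$.*

Theorem 2.7 allows any reference assignment, whereas [HL26] measure error against an optimal one. The main explicit lower bounds survive this stronger promise.

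**Proposition 4.4.** *The lower bounds in theorem 2.4, theorem 4.1 and proposition 4.3, and the ratio threshold in theorem 4.2, hold when the reference assignment must be optimal.*

## 5 Concluding Remarks

A single SDP extracts all the worst-case value of an adversarial prediction, but that value depends sharply on the language. Several questions remain. Our list of rounding rules comes from compactness, and we give no bound on its size. We have not determined the leading constant for MAX-3-SAT or the threshold for parities of even length. We also do not know whether requiring an optimal reference changes $\Gamma$ for some language.

# Appendix

Section A reviews related work. Sections B and C contain the proofs deferred from sections 2 and 4.

## A Related Work

**Learning-augmented algorithms.** Cohen-Addad et al. [Coh+24] beat the Goemans–Williamson ratio using pairwise independent noisy labels. Ghoshal, Makarychev, and Makarychev [GMM25] use independent advice for high-degree MAX-2-LIN and nearly satisfiable high-degree MAX-3-LIN, and also prove hardness results.

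Attias, Gao, and Reyzin [AGR25] improve MAX-SAT ratios when a random subset of the optimum is revealed exactly. Their approximation algorithm for noisy labels is for MAX-2-SAT. Theorem 2.3 covers noisy labels for MAX-3-SAT by linearity of expectation, with no assumption on degrees. Adversarial predictions for selection problems, such as vertex cover, are studied in [AEPV25].

**Approximation algorithms.** The reduction in theorem 2.7 follows [KKMO07; Rag08]. Universal Gaussian rounding appears in [Rag08; RS09], and a game between rules and configurations in [KTW14]. CSPs with cardinality constraints [GL23] differ from our problem because their output must also obey the budget.

Our cubic rounding is of the RPR² type [FL06], applied to a relaxation like that of [KZ97]. Poisson rounding is used in [DRY11], pairwise independence as a source of hardness in [AM09], and decoupling of parity objectives in [KN08].

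## B Omitted Material for the Approximation Framework

### B.1 Proof of lemma 2.2

The rounding commutes with negating a vector, so take the clause $y_1\vee y_2\vee y_3$. Its indicator $P$ satisfies
$$8P-7=\sum_iy_i-\sum_{i<j}y_iy_j+y_1y_2y_3.$$
For $\{i,j,l\}=\{1,2,3\}$, put $r_i=u_j\cdot u_l$. Let $\pi_j$ be the $\mu_C$-probability that exactly $j$ literals are true, and let $\omega=\pi_0+\pi_2$. Since $b_i-r_i=\mathbb E[y_i(1-y_1y_2y_3)]$,
$$|b_i-r_i|\le2\omega,\qquad\sum_i(b_i-r_i)=2\pi_2-6\pi_0 .$$

*Linear and quadratic terms.* Let $\tau=1/10$ and $h(t)=e^{-\tau}\sinh(\tau t)$. The Gaussian characteristic function gives $\mathbb Ez_i=h(b_i)$ and $\mathbb Ez_jz_l=h(r_i)$. On $[-1,1]$ we have $0.09\le h'\le0.091$. Hence
$$\sum_i\big(h(b_i)-h(r_i)\big)\ge0.18\pi_2-0.54\pi_0-0.006\,\omega.\tag{1}$$

*Cubic term.* Expanding the four sines into exponentials gives, for uniform $\sigma\in\{\pm1\}^4$,
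$$\mathbb Ez_1z_2z_3=e^{-2\tau}\,\mathbb E_\sigma\Big[\sigma_0\sigma_1\sigma_2\sigma_3\exp\Big(-\tau\sum_{0\le i<j\le3}\sigma_i\sigma_j\,u_i\cdot u_j\Big)\Big].$$
Put $X_i=\tau(b_i+r_i)$ and $Y_i=\tau(b_i-r_i)$. Conditioning on the product of the four signs yields
$$\mathbb Ez_1z_2z_3=\tfrac12e^{-2\tau}\Big[\prod\cosh X_i-\prod\sinh X_i-\prod\cosh Y_i-\prod\sinh Y_i\Big].$$

Below, $|\cdot|$ is the Euclidean norm on $\mathbb R^3$. For $Z\in[-0.2,0.2]^3$,
$$1+\tfrac12|Z|^2\le\prod\cosh Z_i\le e^{|Z|^2/2}\le1+0.52|Z|^2,$$
$$\Big|\prod\sinh Z_i\Big|\le1.03\,(|Z|^2/3)^{3/2}\le0.07|Z|^2.$$
So the bracket is at least $0.43|X|^2-0.59|Y|^2$. Also $|X|^2+|Y|^2\ge0.02|b|^2$ and $|Y|^2\le0.12\,\omega$. Therefore
$$\mathbb Ez_1z_2z_3\ge0.0035|b|^2-0.051\,\omega.\tag{2}$$

Adding (1) and (2) gives $8\,\mathbb EP(z)\ge7-0.6\pi_0+0.0035|b|^2$, which implies the lemma. □

### B.2 Proof of theorem 2.7(ii)

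On a biased cube, let $T_{1-\sigma}$ be the operator that resamples each coordinate with probability $\sigma$. We use the following form of the invariance principle [Mos10; IM12].

> For all $k,\alpha,\sigma$ there is $\tau>0$ with this property. Let $\mu$ be a distribution on $\{0,1\}^k$ giving every point mass at least $\alpha$. Let $z_1,\dots,z_k\in\{0,1\}^N$ be the rows of a matrix with independent columns drawn from $\mu$. Suppose $h_i=T_{1-\sigma}f_i$, where $f_i$ is $[0,1]$-valued, and all influences of each $h_i$ under the law of $z_i$ are at most $\tau$. Then, for every $\Psi$ that is 1-Lipschitz in each argument,
> $$\big|\mathbb E\Psi\big((h_i(z_i))_i\big)-\mathbb E\Psi\big((h_i(t_i\mathbf 1+g_i))_i\big)\big|\le\sigma.$$
> Here $h_i$ is extended multilinearly, and $t_i,g_i$ are as in section 2.3.

Let $\Theta$ attain $\Gamma(c,\varepsilon)$, and let $1/\sigma$ be a large integer. Implied constants depend only on $\Lambda$.

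**Finitely many marginals.** Pass each bit of a configuration through an independent channel that depends only on its marginal $t$. The channel first moves the marginal to a nearest point $t'$ of $T=\{\sigma,2\sigma,\dots,1-\sigma\}$, changing the bit with probability $|t-t'|\le\sigma$. It then resamples the bit from Bernoulli$(t')$ with probability $\sigma$. Call the resulting distribution of configurations $\Theta'$. Every local point mass is now at least $\sigma^{2k}$.

The new bits satisfy $x_i'-t_i'=a(t_i)(x_i-t_i)+\xi_i$. The $\xi_i$ are uncorrelated with each other and with $x$, and have variances of the form $s(t_i)^2$. By multilinearity, a rule $F$ for $\Theta'$ is simulated on $\Theta$ by the rule
$$(t,g)\mapsto\mathbb E_{g'\sim N(0,I)}F\big(t',\,a(t)g+s(t)g'\big).$$
Thus $S(\Theta')\le S(\Theta)$.

**Reduction.** Take a biregular bipartite Unique Game with alphabet $[N]$. A labeling $\ell$ satisfies the edge $uw$ if $\pi_{uw}(\ell(w))=\ell(u)$. Our variables are the tuples $(w,t,z,j)$, where $w$ is a right vertex, $t\in T$, $z\in\{0,1\}^N$ and $j\in[1/\sigma]$. The prediction is zero. A constraint is sampled as follows.

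1. Draw $(P,\mu)\sim\Theta'$, a left vertex $u$, and independent neighbors $w_1,\dots,w_k$ of $u$.
2. Draw $z_1,\dots,z_k$ from $\mu^{\otimes N}$. Resample every bit from its marginal with probability $\sigma$.
3. Apply $P$ to the variables $(w_i,t_i,z_i\circ\pi_{uw_i},j_i)$, with independent uniform $j_i$.

Discard constraints that repeat a variable. Approximate the finitely many probabilities determined by $\Theta'$ by rationals. These steps change values and errors by $O(\sigma)$. Every variable has degree $O(\sigma)$.

**Completeness.** Suppose $\ell$ satisfies a $1-\zeta$ fraction of the edges, and set $x(w,t,z,j)=z_{\ell(w)}$. Except with probability $O(\sigma+\zeta)$, a constraint reads an unchanged sample from the original local distribution. Hence $p(x)\ge c-O(\sigma+\zeta)$ and $\varepsilon(x)\le\varepsilon+O(\sigma+\zeta)$.

**Soundness.** Suppose the game has value at most $\zeta$, and fix any assignment $x$. Put
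$$h_{w,t}=T_{1-\sigma}\,\mathbb E_j\,x(w,t,\cdot,j),\qquad h_{u,t}(z)=\mathbb E_{w\sim u}\,h_{w,t}(z\circ\pi_{uw}).$$
By multilinearity,
$$p(x)=\mathbb E_u\,\mathbb E_{(P,\mu)\sim\Theta'}\,\mathbb E_{z\sim\mu^{\otimes N}}\,P\big((h_{u,t_i}(z_i))_i\big)\pm O(\sigma).$$

Call $u$ *bad* if some $h_{u,t}$ has a coordinate of influence above $\tau$, and label $u$ with that coordinate. Influence is convex and at most one. So for at least a $\tau/2$ fraction of the neighbors $w$, the matching coordinate has influence at least $\tau/2$ in $h_{w,t}$.

Each $h_{w,t}$ has total influence at most $1/\sigma$. Hence $w$ has at most $2/(\tau\sigma^2)$ coordinates of influence at least $\tau/2$, counted over all $t$. Labeling $w$ with a random one shows that $\Pr[u\text{ is bad}]\le4\zeta/(\tau\sigma)^2$.

For any other $u$, let $F(t,g)$ be $h_{u,t}(t\mathbf 1+g)$ clipped to $[0,1]$. Apply invariance with $\Psi$ equal to $P$ composed with clipping. The contribution of $u$ is at most $R_F(\Theta')+\sigma\le\Gamma(c,\varepsilon)+\sigma$. Choosing $\sigma$ and then $\zeta$ small gives $\max_xp(x)\le\Gamma(c,\varepsilon)+\delta/2$. □

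### B.3 Proof of proposition 2.8

In the instance above, every constraint weight $w_C$ is at least inverse polynomial. Delete unused variables, and let $n$ be a sufficiently large polynomial in the instance size. Replace $v$ by $n_v=\lceil nd_v/k\rceil$ copies, giving $(1+o(1))n$ variables. Include each lift of $C$ to the copies independently with probability
$$n^{k-\xi}w_C\Big/\prod_{v\in C}n_v\ \le\ 1.$$

Each copy lies in $(1-o(1))kn^{k-1-\xi}$ constraints in expectation. Chernoff bounds give the claimed size and degrees, and a set of $k$ variables carries at most $k!\,|\Lambda|$ constraints.

Since $k-\xi>1$, Chernoff bounds also permit a union bound over all assignments. With high probability, each has normalized value within $o(1)$ of $p$ evaluated at its averages over copies. By multilinearity, this is at most $\max_x p(x)+o(1)$. Copying the reference assignment preserves its value and error up to $o(1)$. □

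### B.4 Lower bound of theorem 2.4

We show that $\Gamma(1,3(1-\gamma)/2)\le7/8+O(\gamma^2)$ for $\gamma\le1/4$. Theorem 2.7(ii) and section C.5 then give the claim.

Write $y_i=1-2x_i$. Let $\Theta$ give equal weight to the clauses $y_1\vee y_2\vee y_3$ and $\neg y_1\vee\neg y_2\vee\neg y_3$, with the respective distributions
$$\mu_\pm(y)=\tfrac14\big(1+\gamma(y_1+y_2+y_3)\big)\quad\text{on }\{y_1y_2y_3=\pm1\}.$$
Both clauses are always satisfied, and every $y_i$ has mean $\gamma$. The correlation coefficients are $\rho_\pm=(\pm\gamma-\gamma^2)/(1-\gamma^2)$.

All marginals agree. After rescaling, a rule is therefore one function $f:\mathbb R^N\to[-1,1]$ of a standard Gaussian, giving the mean of the output sign. Write $f=a+h$ with $\mathbb Eh=0$, and put
$$s_\pm=\mathbb E_\pm h(g_1)h(g_2),\qquad q_\pm=\mathbb E_\pm h(g_1)h(g_2)h(g_3).$$
Expanding the two clauses gives
$$8R_F(\Theta)-7=-3a^2-\tfrac32(s_++s_-)+\tfrac32a(s_+-s_-)+\tfrac12(q_+-q_-).\tag{3}$$

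Let $\ell$ be the linear part of the Hermite expansion of $h$. Then $s_\pm=\rho_\pm\|\ell\|_2^2+O(\gamma^2)$. Hence $s_++s_-=O(\gamma^2)$ and $s_+-s_-=O(\gamma)$.

To bound $q_\pm$, let $\rho=\rho_\pm$ and $G=(g_1+g_2)/\sqrt{2+2\rho}$. The vector $g_3$ depends on $(g_1,g_2)$ only through $G$, with correlation $r=2\rho/\sqrt{2+2\rho}$. Thus $\mathbb E[h(g_3)\mid g_1,g_2]$ equals $r\ell(G)$ up to $L^2$ error $r^2$. Since $|h|\le2$,
$$q_\pm=\frac{2r}{\sqrt{2+2\rho}}\,\mathbb E\big[h(g_1)\ell(g_1)\,h(g_2)\big]+O(\gamma^2).$$
Because $\mathbb Eh=0$, the last expectation has absolute value at most $|\rho|\,\|h\ell\|_2\|h\|_2\le2|\rho|$. So $q_\pm=O(\gamma^2)$.

Now (3) is at most $-3a^2+O(|a|\gamma+\gamma^2)\le O(\gamma^2)$, with constants independent of $N$ and $f$. □

## C Omitted Material for the Applications

We use three facts.

- If $\mu$ is pairwise independent, its Gaussians $g_i$ are independent. A rule then sets the bits independently, with probabilities that depend only on their marginals.
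- For $k\ge3$, let $\mu_k$ output the all-ones vector with probability $(k-1)^{-2}$, and a uniformly random unit vector otherwise. Its marginals are $1/(k-1)$, so it is pairwise independent.
- For $\rho$-correlated standard Gaussians with $\rho\ge0$ and $[0,1]$-valued $f,f'$, two-function hypercontractivity [ODo14, Chapter 11] gives
$$\mathbb Ef(g)f'(g')\le\|f\|_{1+\rho}\|f'\|_{1+\rho}\le(\mathbb Ef\cdot\mathbb Ef')^{1/(1+\rho)}.\tag{4}$$

### C.1 Algorithms of theorem 4.1

**Arbitrary payoffs.** Let $L=L_{\rm CSP}$. Maximize $\mathbb E_C\mathbb E_{\mu_C}P-L\sum_vd_vt_v$ over local distributions $\mu_C$ with consistent marginals $t_v$. Independently set $z_v=1$ with probability $1-e^{-Lt_v}$.

Fix a constraint. Let $\mu$ be its local distribution, $\nu$ the law of its rounded bits, and $m=\sum_it_i$. It suffices to bound the total variation distance $D$ between $\mu$ and $\nu$ by $Lm$. We have
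$$\nu(0)=e^{-Lm},\qquad \nu(e_i)=(e^{Lt_i}-1)e^{-Lm}\ge Le^{-Lm}\mu(e_i).$$
If $\mu(0)\ge\nu(0)$, then $D\le1-\nu(0)\le Lm$.

Otherwise, let $a$ and $b$ be the $\mu$-probabilities of Hamming weight exactly one and at least two. Then $a+b\le1$, $a+2b\le m$, and
$$D\le a(1-Le^{-Lm})+b.$$
If $m\le1$, then $D\le La+b\le Lm$, because $1-Le^{-L}=L\ge1/2$.

If $m>1$, concavity gives $1-Le^{-Lm}\le L+L(1-L)(m-1)$. Moreover,
$$La+b=(2L-1)(a+b)+(1-L)(a+2b)\le L+(1-L)(m-1).$$
Thus $D\le L+(1-L^2)(m-1)\le Lm$, since $L^2+L>1$.

**Clauses.** Let $L=L_{\rm SAT}$. For a clause $C$, let $I$ index the literals made true by the prediction. Introduce a variable $u_C\ge0$ with
$$u_C\ge1-\sum_{i\notin I}t_i-\sum_{i\in I}(1-t_i).$$
Maximize $1-\mathbb E_Cu_C-L\sum_vd_vt_v$ over $u$ and $t\in[0,1]^n$. Independently set $z_v=1$ with probability $1-e^{-2Lt_v}$.

It suffices to show that $C$ is violated with probability at most $u_C+Lm$, where again $m=\sum_it_i$.

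- If $I=\emptyset$, the probability is $e^{-2Lm}$. By convexity, it is at most $1-m+Lm$ for $m\le1$. For $m>1$, it is at most $L$.
- If $I=\{i\}$, it is at most $2Lt_i=Lm+L(2t_i-m)\le Lm+u_C$.
- If $|I|\ge2$, it is at most $2L\min_{i\in I}t_i\le Lm$. □

### C.2 Lower bounds of theorem 4.1

By theorem 2.7(ii), it suffices to construct distributions $\Theta$ with
$$\mathrm{val}(\Theta)-S(\Theta)\ge(L-o(1))\,\mathrm{err}(\Theta)>0.$$
We use unnormalized weights, which does not affect this inequality. In both constructions, $J$ is large and $K$ is a sufficiently large multiple of $J$. For a given rule, $V$ denotes the expected weight of violated constraints.

**Arbitrary payoffs.** Let $L=L_{\rm CSP}$, $\beta=(1-L)e^{-L}$ and $t=1/K$. Take two configurations, both with all marginals equal to $t$.

- With weight $1$: the predicate "exactly one bit is $1$", under $\mu_{K+1}$.
- With weight $\beta J$: the predicate "all bits are $0$", on $K/J$ bits. With probability $J^{-2}$, the bits are independent Bernoulli$(J^2t)$. Otherwise they are all zero.

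The total error is $1+t+\beta$. The local distributions violate weight at most $t^2+\beta/J$.

Let a rule set each bit to $1$ with probability $\lambda t$, where $\lambda\ge0$. It satisfies the first predicate with probability
$$(K+1)\lambda t(1-\lambda t)^K\le(1+t)\lambda e^{-\lambda}.$$

In the second configuration, the correlation satisfies $0\le\rho\le J^2/K$. By (4), two given bits are both rounded to $1$ with probability at most
$$(\lambda t)^{2/(1+\rho)}\le\lambda(1+\lambda)t^{2-2\rho}\le2\lambda(1+\lambda)t^2.$$
The number $Y$ of ones has mean $\lambda/J$. Using $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$, we obtain
$$V\ge1-(1+t)\lambda e^{-\lambda}+\frac{\beta\lambda}{1+2(1+\lambda)/J}.$$

For large $J$, the right side exceeds $1$ whenever $\lambda\ge2/\beta$. On $[0,2/\beta]$, it converges uniformly to $1-\lambda e^{-\lambda}+\beta\lambda$. The derivative of this limit changes sign only at $\lambda=L$, where it takes its minimum $L(1+\beta)<1$. Hence every rule has $V\ge L(1+\beta)-o(1)$, as required.

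**Clauses.** Let $L=L_{\rm SAT}$ and $t_j=K^{-j}$. For each $j\in[J]$, take two configurations.

- With weight $1$: the disjunction of $K^j+1$ bits, under $\mu_{K^j+1}$. The marginals are $t_j$.
- With weight $L/t_j$: the implication $\neg x_0\vee x_1\vee\dots\vee x_K$. With probability $t_j$, the bit $x_0$ and one uniformly chosen other bit equal $1$. All remaining bits are zero. The marginals are $t_j$ for $x_0$ and $t_{j+1}$ for the others.

Add the unit clause $\neg x$, with marginal $t_{J+1}$ and weight $L/t_{J+1}$. As $K\to\infty$, the total error tends to $J(1+2L)+L$. The local distributions violate weight exactly $L$.

Let a rule set bits of marginal $t_j$ to $1$ with probability $\lambda_jt_j$. We claim that $V\ge JL(1+2L)-o(1)$. Since $L(1+2L)<1$, we may assume $V\le J$. Put $B=2J/L$. The unit clause gives $\lambda_{J+1}\le B$.

Suppose inductively that $\lambda_{j+1}\le B$. In the $j$-th implication, $x_0$ has correlation $0\le\rho\le K^{-1/2}$ with each other bit. For large $K$, (4) bounds the probability that both are rounded to $1$ by
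$$(\lambda_jt_j\cdot Bt_{j+1})^{1/(1+\rho)}\le2B(1+\lambda_j)t_jt_{j+1}.$$
By a union bound over the $K$ other bits, this implication contributes at least
$$L\big(\lambda_j-2B(1+\lambda_j)/K\big)$$
to $V$. For large $K$, this forces $\lambda_j\le B$ and continues the induction.

All $\lambda_j$ are therefore bounded, and the $j$-th disjunction contributes $(1-\lambda_jt_j)^{K^j+1}=e^{-\lambda_j}-o(1)$. Thus
$$V\ge\sum_{j=1}^J\big(e^{-\lambda_j}+L\lambda_j\big)-o(1)\ge JL(1+2L)-o(1),$$
because each summand is minimized at $\lambda_j=2L$. The gap divided by the error is at least
$$\frac{JL(1+2L)-L}{J(1+2L)+L}-o(1),$$
which tends to $L$ as $J\to\infty$. □

### C.3 Proof of theorem 4.2

**Algorithm.** Write $y_v=1-2x_v$. Then $2p-1=A(y)=\mathbb E_C\,s_C\prod_{v\in C}y_v$ for some signs $s_C$. Let $\tilde A$ be the symmetric $k$-linear form of $A$. With $\alpha=(k-1)/k$, define
$$q(w)=1-\alpha w+\tfrac2kw(w-2)=-1+\alpha w-\tfrac2k(w-1)(k-w).$$
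Using the first expression for even $w$ and the second for odd $w$, we get
$$|q(w)-(-1)^w|\le\alpha w\qquad(w=0,\dots,k).$$

Let $y$ be the reference assignment, and let $w_C$ count its mispredicted variables in $C$. If $G>0$, then
$$\mathbb E_C\,s_Cq(w_C)\ge2c-1-(k-1)\eta=2G.$$
Since $q$ is quadratic, the left side is a linear combination of
$$\tilde A(\mathbf 1,\mathbf 1,\mathbf 1,\dots,\mathbf 1),\qquad\tilde A(y,\mathbf 1,\mathbf 1,\dots,\mathbf 1),\qquad\tilde A(y,y,\mathbf 1,\dots,\mathbf 1),$$
with coefficients depending only on $k$. So the bilinear form $\tilde A(\cdot,\cdot,\mathbf 1,\dots,\mathbf 1)$ has maximum $\Omega_k(G)$ over sign vectors.

The algorithm of [AN06] maximizes any bilinear form over sign vectors within a constant factor. It finds $y^1,y^2$ of value $\Omega_k(G)$. Put $y^3=\dots=y^k=\mathbf 1$. For uniform signs $\sigma_i$, polarization gives
$$\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_k\,A\Big(\tfrac1k\sum_i\sigma_iy^i\Big)\Big]=\frac{k!}{k^k}\,\tilde A(y^1,\dots,y^k).$$
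One of these $2^k$ points of $[-1,1]^n$ has $|A|=\Omega_k(G)$. As $k$ is odd, negating the point if necessary makes $A$ positive. Independent rounding preserves $A$ in expectation. If $G=0$, a random assignment suffices.

**Hardness.** The distribution $\mu_k$ always has odd weight. Let $\mu_k'$ be a uniformly random vector of weight two with probability $k/(2(k-1))$, and zero otherwise. It always has even weight, and it is also pairwise independent with marginals $1/(k-1)$.

Give equal weight to the odd equation under $\mu_k$ and the even equation under $\mu_k'$. This pair has value $1$ and error rate $1/(k-1)$. Every rule gets exactly $1/2$ on it.

Give the pair total weight $\min((k-1)\eta,\,2c-1)$. Give weight $2G$ to an even equation with all bits zero. Split the remaining weight $2-2c$ equally between both equations with all bits zero. The mixture has value $c$, error rate at most $\eta$, and $S\le1/2+G$. This construction also works for $c=1$. Apply theorem 2.7(ii) and continuity.

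For the final assertion, if $\eta<1/(k-1)$, then either $c$ is bounded away from $1$ or $G$ is bounded away from $0$. Otherwise $G=0$ for every $c$, and we let $c\to1$. □

### C.4 Proof of proposition 4.3

For a reference of value $c$, the better of the prediction and a random assignment attains $\max(c-k\eta,\,1-2^{-k})$. This proves the first claim.

For the second, choose a clause with uniformly random signs. If the prediction satisfies one of its first $k-3$ literals, let $\mu$ be concentrated on the prediction. Otherwise, keep those $k-3$ variables at their predicted values, and make the last three uniform subject to an odd number of their literals being true. The value is $1$ and the error is $\frac32\cdot2^{3-k}=12\cdot2^{-k}$.

Every such $\mu$ is pairwise independent, and its marginals do not depend on the last three signs. Fix a rule and condition on the first $k-3$ signs. The last three literals are then all false with probability $1/8$, independently of the others. The first $k-3$ marginals are always zero, so those literals are all false with overall probability $2^{3-k}$. Hence $S=1-2^{-k}$, and theorem 2.7(ii) applies. □

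### C.5 Proof of proposition 4.4

We add a few constraints that favor the prediction.

**Approximation ratios.** These bounds come from distributions $\Theta$ of value $1$. In the completeness case, the reference $x$ has $p(x)\ge1-\delta$ and all degrees are at most $\delta$, for arbitrarily small $\delta$.

Let $Q$ be the clause $\neg x_1\vee\dots\vee\neg x_k$ or the even parity equation, as appropriate. Then $\chi(t)=Q(t,\dots,t)$ equals $1-t^k$ or, for odd $k$, $(1+(1-2t)^k)/2$. Both functions are strictly decreasing.

With total weight $\tau$, apply $Q$ to $k$ variables drawn independently in proportion to their degrees, discarding repetitions. Errors change by $O(\delta)$, and the objective becomes
$$(1-\tau)p(\cdot)+\tau\chi(\eta(\cdot))\pm O(\delta).$$
Since $p\le1$, every optimum $x^*$ satisfies $\chi(\eta(x^*))\ge\chi(\eta(x))-O(\delta/\tau)$. For $\delta$ small enough, $\eta(x^*)\le\eta(x)+\tau$. Completeness and soundness change by $O(\tau)$. By continuity of $\Gamma$, we may start from a slightly smaller error rate to absorb the increase.

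**Theorem 4.1.** Fix a small $\tau>0$ and write $\varepsilon=\mathrm{err}(\Theta)$. With $J$ large and $\delta$ small, both constructions give a reference with $1-p(x)\le\tau^2\varepsilon$ and $\varepsilon(x)\le(1+\tau)\varepsilon$.

Add each unit clause $\neg x_v$ with weight $\tau d_v$. Up to a constant, the objective becomes $p(\cdot)-\tau\varepsilon(\cdot)$. Every optimum $x^*$ then has $\varepsilon(x^*)\le(1+2\tau)\varepsilon$. Degrees grow by a factor $1+\tau$, and the gap shrinks by $O(\tau\varepsilon)$. The ratio of gap to error therefore decreases by $O(\tau)$, and renormalizing the weights does not affect it. □
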